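# How small must the harmonics be? Stability of the generalized first-order reset element with shaping filters of order p

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping filters of increasing order are used to suppress the higher-order sinusoidal input describing functions (HOSIDFs) of the generalized first-order reset element, so that it resembles its base linear system. This paper asks how small the HOSIDFs must be before the closed loop inherits the stability of the base linear loop. We consider stable base loops whose linear part is strictly proper, minimal, and has no zero at the origin. For a filter of order $p$, exponential stability is guaranteed if a normalized harmonic level stays below an explicit constant times $1/p$ at all frequencies. The rate $1/p$ is sharp whenever the loop has no invariant cone and is unstable under arbitrarily timed full resets. This covers series loops with two or more integrators and otherwise stable open-loop poles. In such loops, every shaping filter with nonzero DC gain is made destabilizing by a minimum-phase factor of order $O(1/\varepsilon)$ whose phase never exceeds $\varepsilon$. In particular, the slope-assigning filters of Hosseini, Kostić and HosseinNia have destabilizing counterparts with the same low-frequency slope, and with the same HOSIDF magnitudes up to an arbitrarily small relative error. The constant in the order bound is not explicit.

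## 1. Introduction

Reset control is a way around the gain–phase constraints of linear time-invariant (LTI) feedback. It began with the integrator of Clegg (1958) and the first-order element of Horowitz and Rosenbaum (1975). Guo et al. (2009) allowed partial resets, which gives the generalized first-order reset element (GFORE). Resetting reduces the phase lag of the first harmonic but creates higher harmonics, which are described by the HOSIDFs (Saikumar et al., 2021).

A shaping filter in the triggering path moves the reset instants and thereby changes these harmonics. Karbasizadeh et al. (2020) showed that the harmonics are governed by one phase difference and vanish with it. Zhang and HosseinNia (2024) and Natu et al. (2026) used shaping filters against excess resets. Hosseini et al. (2026) gave algebraic conditions under which a filter of order $p$ yields a low-frequency HOSIDF slope of $40(p+1)$ dB/dec. They argued that a higher order brings the element closer to a linear system over a range of frequencies, and left stability synthesis outside their scope.

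Stability has been studied by other means. Resetting can destabilize a stable base loop, and the standard sufficient test is the $H_\beta$ condition of Beker et al. (2004). Dastjerdi et al. (2023) and Hosseini and HosseinNia (2025) gave frequency-domain versions that include a shaping filter. Baños et al. (2011) gave conditions in terms of the reset intervals. The frequency-domain tests use both the gain and the phase of a given filter, whereas the HOSIDFs depend only on its phase.

This raises a question that, to our knowledge, has not been studied. Do small HOSIDFs, known at every frequency, imply stability, and how does the answer depend on the filter order?

The contributions, all under Assumption 1 below, are as follows. First, we show that a phase perturbation of size $c/p$, produced by a factor of order $p$, preserves the $H_\beta$ condition. This gives a stability test that uses only the order of the filter, the third harmonic, and one norm of the base loop. Second, as the main result, we show that a perturbation of size $O(1/p)$ can destabilize any loop that has no invariant cone and is unstable under arbitrary full resets, provided the nominal filter has nonzero DC gain. For these loops, no positive tolerance on the describing functions certifies stability independently of the filter order. Third, we verify the two hypotheses for standard motion-control loops and apply the result to the filters of Hosseini et al. (2026).

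Section 2 introduces the model. Section 3 states the two bounds, and Section 4 applies them. Section 5 concludes. Appendix A contains the construction of the destabilizing filters, and Appendix B summarizes the stability test.

## 2. Preliminaries

### 2.1. Reset element

Time is scaled so that the corner frequency of the GFORE is one. With reset coefficient $\gamma\in(-1,1)$, the element is

$$
\dot x_r=-x_r+u_1,\qquad x_r(t^+)=\gamma\,x_r(t^-)\ \text{ if } e_r(t)=0,\qquad e_r=C_su_1 . \tag{1}
$$

Its base linear system is $R(s)=1/(s+1)$. A *filter*, such as the shaping filter $C_s$, is a nonzero, real rational, proper and stable transfer function. Its *order* is its McMillan degree. We consider solutions that jump once at each zero of $e_r$ and have finitely many nontrivial jumps in each bounded interval.

### 2.2. Describing functions

Put $\varphi(\omega)=\arg C_s(j\omega)$ and $\psi(\omega)=\varphi(\omega)+\arctan\omega$. The known formulas (Karbasizadeh et al., 2020; Hosseini et al., 2026, Section 2.2) give

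$$
H_1(\omega)-R(j\omega)=j\,\Gamma(\omega)R(j\omega)\,e^{j\varphi}\sin\psi,\qquad
|H_n(\omega)|=\Gamma(\omega)\,|R(jn\omega)|\,|\sin\psi| \tag{2}
$$

for odd $n\ge3$, where

$$
\Gamma(\omega)=\frac{2\omega}{\pi\sqrt{1+\omega^2}}\cdot\frac{(1-\gamma)(1+e^{-\pi/\omega})}{1+\gamma e^{-\pi/\omega}} .
$$

The even harmonics vanish. For a nonzero rational function $\Delta$, write

$$
\operatorname{ph}(\Delta)=\sup\{|\sin\arg\Delta(j\omega)|:\ \omega>0,\ \Delta(j\omega)\ne0\}.
$$

The *harmonic level* of the element is

$$
\operatorname{ph}(C_s/R)=\sup_\omega\frac{|H_3(\omega)|}{\Gamma(\omega)|R(3j\omega)|}\in[0,1]. \tag{3}
$$

It compares the third harmonic with its largest possible value at the same frequency. It is zero for $C_s=R$.

### 2.3. Closed loop

Set the external inputs to zero. Collect all other LTI blocks, including any feedthrough or parallel branch, into

$$
\dot x=A_0x+B_0x_r,\qquad u_1=C_0x,\qquad x\in\mathbb R^{n_0},
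$$

with transfer function $G_0$. In a series loop with plant $G$, we have $G_0=-C_{\rm pre}GC_{\rm pos}$. The state $X=(x_r,x)$ obeys $\dot X=AX$ between resets and $X^+=E_\gamma X$ at resets, where

$$
A=\begin{pmatrix}-1&C_0\\B_0&A_0\end{pmatrix},\qquad E_\gamma=\begin{pmatrix}\gamma&0\\0&I\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.
$$

**Assumption 1.** The matrix $A$ is Hurwitz, $(A_0,B_0,C_0)$ is minimal, and $G_0$ has no zero at $s=0$.

This assumption holds throughout. A jump of $x_r$ acts as an impulse along $b$. The transfer functions from this impulse to $u_1$ and to $x_r$ are

$$
Q=\frac{RG_0}{1-RG_0},\qquad P=R(1+Q).
$$

The function $Q$ is stable, has relative degree at least two, and satisfies $Q(0)\neq0$.

We also need resets at freely chosen instants. Let $M(t)$ be the lower right $n_0\times n_0$ block of $e^{At}$. A *word* is a finite sequence $\tau=(\tau_1,\dots,\tau_L)$ of positive waiting times, with duration $|\tau|=\sum\tau_i$. Its matrix

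$$
M(\tau)=M(\tau_L)\cdots M(\tau_1)
$$

propagates $x$ from one full reset ($\gamma=0$) through $L$ further full resets. Let $\mathcal S$ be the set of these matrices.

**Definition 1.** The loop is *stable under arbitrary resets* if $\mathcal S$ is bounded, and *unstable under arbitrary resets* otherwise. It is *monotone* if all $M(t)$ leave invariant a common closed, convex, pointed cone with nonempty interior.

Neither property depends on $\gamma$ or $C_s$.

## 3. Phase Tolerance of Shaping Filters

Fix a nominal filter $C_\star$ and put $W=C_\star Q$. We perturb it to $C_s=\Delta C_\star$. By (2), the describing functions see only the phase of $\Delta$.

**Definition 2.** A shaping filter is *destabilizing* if the closed loop has a solution with $X$ unbounded. The *phase tolerance at order $p$* is

$$
\varepsilon_p(C_\star)=\inf\{\operatorname{ph}(\Delta):\ \Delta\text{ is a filter of order at most }p,\ \Delta C_\star\text{ is destabilizing}\}.
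$$

### 3.1. Small phase guarantees stability

A small phase does not in general imply a nearly constant gain. For bounded order it does, as a direct consequence of standard model-reduction bounds.

**Lemma 1.** Let $\Delta$ be a filter of order at most $p$, with $p\geq1$. Suppose that $\operatorname{ph}(\Delta)\le\varepsilon<1/(4p)$. Then $\Delta(\infty)\ne0$ and

$$
\left\|\frac{\Delta}{\Delta(\infty)}-1\right\|_\infty\le\frac{4p\varepsilon}{1-4p\varepsilon}.
$$

**Proof.** The largest Hankel singular value of $\Delta$ is at most its $L_\infty$ distance to any proper antistable function (Nehari, 1957). Comparing with $\Delta(-s)$ bounds it by

$$
2\sup_\omega|\operatorname{Im}\Delta(j\omega)|\le2\varepsilon\|\Delta\|_\infty .
$$

Also, $\|\Delta-\Delta(\infty)\|_\infty$ is at most twice the sum of the Hankel singular values (Glover, 1984). Hence

$$
\|\Delta-\Delta(\infty)\|_\infty\le4p\varepsilon\bigl(|\Delta(\infty)|+\|\Delta-\Delta(\infty)\|_\infty\bigr),
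$$

and both claims follow. ∎

We say that $C_\star$ satisfies the *$H_\beta$ condition* if, for some real $\beta\ne0$,

$$
\inf_\omega\,(1+\omega^2)\operatorname{Re}\bigl(P+\beta W\bigr)(j\omega)>0, \tag{4}
$$

that is, if $P+\beta W$ is strictly positive real. Since $W(j\omega)=O(\omega^{-2})$, the margin

$$
m_\beta=\inf_\omega\frac{\operatorname{Re}(P+\beta W)(j\omega)}{|\beta W(j\omega)|}
$$

is then positive.

**Theorem 1.** Let $C_\star$ satisfy (4), and let $\Delta$ be a filter of order at most $p$, $p\geq1$, with

$$
\operatorname{ph}(\Delta)<\frac{m_\beta}{4p\,(1+m_\beta)} .
$$

Then the closed loop with $C_s=\Delta C_\star$ is exponentially stable for every $\gamma\in(-1,1)$.

**Proof.** Scaling $\Delta$ does not move the zeros of $e_r$. By Lemma 1 we may therefore assume $m':=\|\Delta-1\|_\infty<m_\beta$. On the imaginary axis,

$$
\operatorname{Re}(P+\beta\Delta W)\ge(1-m'/m_\beta)\operatorname{Re}(P+\beta W),
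$$

so $C_s$ also satisfies (4).

The rest is the argument of Beker et al. (2004). Let $\mathbf X$ consist of $X$ and the filter state. Its flow matrix $\mathbf A$ is Hurwitz, and its jump direction is $\mathbf b=(b,0)$. Write $x_r+\beta e_r=\mathbf c\mathbf X$, so that $\mathbf c\mathbf b=1$ and $\mathbf c(sI-\mathbf A)^{-1}\mathbf b=P+\beta\Delta W$.

For a Hurwitz realization of a strictly proper, strictly positive real function, the Meyer–Kalman–Yakubovich lemma (Ioannou and Sun, 1996, Section 3.5) gives $\Pi\succ0$ with $\mathbf A^{\mathsf T}\Pi+\Pi\mathbf A\prec0$ and $\Pi\mathbf b=\mathbf c^{\mathsf T}$. Thus $\mathbf X^{\mathsf T}\Pi\mathbf X$ decays exponentially between resets. A jump $J=(\gamma-1)x_r$ at $e_r=0$ changes it by $2Jx_r+J^2=(\gamma^2-1)x_r^2\le0$. ∎

The filter $C_\star=R$ satisfies (4) in every loop, which gives a test in terms of the harmonics.

**Corollary 1.** If a shaping filter of order $p\geq1$ has harmonic level less than

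$$
\frac1{4p\,(1+\|Q/R\|_\infty)}, \tag{5}
$$

then the closed loop is exponentially stable.

**Proof.** The function $\Delta=C_s/R$ is proper, since otherwise $|\sin\psi|\to1$ as $\omega\to\infty$. It is therefore a filter of order at most $p$. For $C_\star=R$ and $\beta=-1$ we have $P+\beta W=R$. Since $\operatorname{Re}R=|R|^2$ on the imaginary axis, $m_\beta=1/\|Q/R\|_\infty$. Apply Theorem 1. ∎

### 3.2. The dependence on the order is sharp

The main result shows that the factor $1/p$ cannot be improved.

**Theorem 2.** Suppose that the loop is unstable under arbitrary resets and is not monotone. Let $\gamma\in(-1,1)$, let $C_\star$ be a filter with $C_\star(0)\ne0$, and let $k\ge1$ be an integer. Then there is a constant $c$ such that, for every $\varepsilon\in(0,1)$, some biproper minimum-phase filter $\Delta$ has the following properties.

1. The order of $\Delta$ is at most $c/\varepsilon$.
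2. For all $\omega>0$,
$$
|\arg\Delta(j\omega)|\le\varepsilon\min(\omega,1/\omega)^k . \tag{6}
$$
3. The closed loop with $C_s=\Delta C_\star$ has a solution with $X\neq0$ and $X(t+T)=\rho X(t)$, for some $T>0$ and $\rho>1$. Along it, $e_r$ has finitely many zeros per period, and all are transversal sign changes.

**Proof.** See Appendix A.

The idea is to start from a long periodic sequence of resets. Its harmonics have widely varying phases. By amplifying some and attenuating others, without shifting any phase, we build a triggering signal that is positive except for short dips at the intended resets. Only finitely many gains must be set, and they do not depend on $\varepsilon$. Each is realized by $O(1/\varepsilon)$ weak resonances of decreasing width.

**Corollary 2.** Let the loop be non-monotone, and let $C_\star$ satisfy (4) and $C_\star(0)\neq0$. The choice $C_\star=R$ is always allowed.

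1. If the loop is unstable under arbitrary resets and $\gamma\in(-1,1)$, there are $c_1,c_2>0$ such that, for all sufficiently large $p$,
$$
\frac{c_1}{p}\le\varepsilon_p(C_\star)\le\frac{c_2}{p}.
$$
2. If the loop is stable under arbitrary resets and $\gamma\in[0,1)$, no shaping filter is destabilizing.

**Proof.** The first claim combines Theorem 1 with Theorem 2 for $\varepsilon=c/p$.

For the second, write $E_\gamma=\gamma I+(1-\gamma)E_0$. Every transition matrix of $X$ is then a convex combination of matrices $e^{At}$ and $e^{At'}\operatorname{diag}(0,M)e^{At}$, with $t,t'\geq0$ and $M\in\mathcal S\cup\{I\}$. These are uniformly bounded. ∎

## 4. Application to Motion Loops and Slope-Assigning Filters

### 4.1. Loops covered by Theorem 2

**Lemma 2.** The loop is unstable under arbitrary resets and is not monotone in each of the following cases.

1. $G_0$ has a pole of order $m\ge2$ at the origin, and its other poles are stable.
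2. The rightmost poles of $G_0$ are non-real and have positive real part.

**Proof.** Since $M(t/i)^i\to e^{A_0t}$ as $i\to\infty$, the closure of $\mathcal S$ contains every $e^{A_0t}$, $t>0$. This family is unbounded in both cases.

A matrix that preserves a cone as in Definition 1 has its spectral radius as an eigenvalue (Birkhoff, 1967). In case 2 this fails for $e^{A_0t}$ with small $t>0$.

In case 1, write $G_0=N_0/(s^mD_0)$ with $D_0$ monic and Hurwitz. The characteristic polynomial of $A$ is $(s+1)s^mD_0-N_0$, so $N_0(0)<0$. For small $t$,

$$
t^{-1}\log M(t)=A_0+\tfrac t2B_0C_0+O(t^2).
$$

This matrix has characteristic polynomial $s^mD_0-\tfrac t2N_0+O(t^2)$. Of its roots, $m$ are asymptotic to the $m$-th roots of the negative number $tN_0(0)/(2D_0(0))$. The others tend to the roots of $D_0$. Hence, for small $t$, the rightmost roots are non-real, and the spectral radius of $M(t)$ is not an eigenvalue. ∎

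Case 1 includes a rigid-body plant in series with a GFORE and a PD or PID controller, whenever Assumption 1 holds.

### 4.2. Slope-assigning filters

Let $C_\star$ be a filter of order $p_0$ that satisfies Theorem 1 of Hosseini et al. (2026). We include the unshaped element $C_\star=1$ as the case $p_0=0$. Such a filter is biproper, and $C_\star(0)\neq0$. By Appendix A of that paper,

$$
\operatorname{Im}\bigl[(1+j\omega)C_\star(j\omega)\bigr]=\frac{a\,\omega^{2p_0+1}}{|D(j\omega)|^2}, \tag{7}
$$

where $D$ is the denominator of $C_\star$ and $a\ne0$. Denote the corresponding describing functions by $H_n^\star$.

**Corollary 3.** Suppose that the loop is unstable under arbitrary resets and is not monotone. For every $\varepsilon\in(0,1)$ there is a destabilizing shaping filter of order $O(1/\varepsilon)$ such that

$$
|H_1-H_1^\star|\le\varepsilon\,|H_1^\star-R|,\qquad \bigl||H_n|-|H_n^\star|\bigr|\le\varepsilon\,|H_n^\star|\quad(n\ge2)
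$$

at every frequency. Its low-frequency HOSIDF slope is again $40(p_0+1)$ dB/dec.

**Proof.** By (7), $|\sin\psi_\star|$ is positive for $\omega>0$ and vanishes to order exactly $2p_0+1$ at zero. It tends to one at infinity. Hence $|\sin\psi_\star|\ge c_0\min(\omega,1)^{2p_0+1}$ for some $c_0\in(0,1]$.

Apply Theorem 2 with $k=2p_0+1$ and tolerance $c_0\varepsilon$. Then $|\psi-\psi_\star|\le\varepsilon|\sin\psi_\star|$. The function $e^{j\psi}\sin\psi$ is 1-Lipschitz in $\psi$, so (2) gives both inequalities. Finally, $\sin\psi$ is analytic at $\omega=0$ and vanishes there to the same order as $\sin\psi_\star$, so the slope is unchanged. ∎

### 4.3. Example

Consider a mass under PD control, with

$$
G_0=-\frac{9s+1}{27s^2},\qquad Q=-\frac{9s+1}{(3s+1)^3},\qquad P=\frac{27s^2}{(3s+1)^3}.
$$

Assumption 1 and case 1 of Lemma 2 hold. With $y=9\omega^2$,

$$
|Q/R|^2=\frac{(1+9y)(1+y/9)}{(1+y)^3}<\frac94 .
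$$

By Corollary 1, every filter of order $p$ with harmonic level at most $1/(10p)$ gives an exponentially stable loop. By Theorem 2, a level of $O(1/p)$ is compatible with exponential divergence.

Now take $\beta=-1$. The unshaped element satisfies (4), because

$$
\operatorname{Re}(P-Q)=\frac{1+27\omega^2+486\omega^4}{(1+9\omega^2)^3}.
$$

So does the first-order filter $C_\star=(1+6s)/(1+7s)$ of Hosseini et al. (2026, Table 1). Indeed, $P-C_\star Q=R-(C_\star-R)Q$, and

$$
(1+\omega^2)\,|(C_\star-R)Q|
=\frac{6\omega^2}{1+9\omega^2}\sqrt{\frac{1+\omega^2}{1+9\omega^2}}\sqrt{\frac{1+81\omega^2}{1+49\omega^2}}\le\frac67 .
$$

Both loops are therefore exponentially stable. By Corollary 3, each has an unstable counterpart whose HOSIDF magnitudes agree with its own to within 0.001 dB at all frequencies.

## 5. Conclusion

Under Assumption 1, small harmonics do imply stability, at a level inversely proportional to the order of the shaping filter. For non-monotone loops and $\gamma\in[0,1)$, the picture is complete up to constants. Either the loop is stable under arbitrary resets and no filter destabilizes it, or the phase tolerance around the harmonic-free filter $R$ is $\Theta(1/p)$.

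The constant in Theorem 2 is not estimated, and the filters constructed have very lightly damped poles. The theorem provides one diverging solution and does not say that typical solutions diverge. It also does not bear on designs whose stability has been checked separately, such as the wire-bonder controller of Hosseini et al. (2026). Whether Theorem 2 extends to monotone loops remains open. So does the case $\gamma<0$ for loops that are stable under arbitrary full resets.

## Appendix A. Proof of Theorem 2

Until Section A.6, the reset instants are prescribed rather than triggered. For resets at times $t_i$ in a specified interval, with jumps $J_i=x_r(t_i^+)-x_r(t_i^-)$, put

$$
\hat w(\nu)=\sum_iJ_ie^{-j\nu t_i}.
$$

The function $W=C_\star Q$ is stable, has relative degree at least two, and satisfies $W(0)\neq0$. Its integral over the imaginary axis is therefore zero, and $\operatorname{Re}W(j\nu)$ takes both signs for $\nu>0$.

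### A.1. Regular words

For full resets along a word $\tau$, starting from $(0,x)$, write $\hat w(0)=\ell(\tau)x$. Call $\tau$ *invertible* if $M(\tau)$ is invertible. Since $\det M(t)$ is analytic and $M(0)=I$, only a discrete set of waiting times is excluded.

Call $\tau$ *regular* if it is invertible and the map $\tau\mapsto(M(\tau),\ell(\tau),|\tau|)$ has a surjective derivative there.

**Lemma 3.** Regular words exist. Concatenating a regular word with an invertible word, in either order, gives a regular word.

**Proof.** We use the maximal-rank argument of geometric control (see Jakubczyk and Sontag, 1990). For invertible words, the elements

$$
\mathbf g(\tau)=\left(\begin{pmatrix}M(\tau)&0\\\ell(\tau)&1\end{pmatrix},\,|\tau|\right)
$$

lie in the Lie group of all pairs of this shape, in which matrices multiply and durations add. Concatenation is the group product, which proves the second claim.

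Write

$$
e^{At}=\begin{pmatrix}F_{11}&F_{12}\\F_{21}&M\end{pmatrix},\qquad \phi=M^{-1}F_{21},\qquad \sigma=F_{11}-F_{12}\phi .
$$

For a single waiting time, $\ell=-F_{12}$. From $(e^{At})'=e^{At}A$ we obtain

$$
\mathbf g(t)^{-1}\mathbf g'(t)=\left(\begin{pmatrix}A_0&0\\0&0\end{pmatrix}+\begin{pmatrix}\phi\\-\sigma\end{pmatrix}\begin{pmatrix}C_0&0\end{pmatrix},\ 1\right). \tag{8}
$$

The curve $(\phi,\sigma)$ lies in no affine hyperplane. To see this, note that $e^{At}(1,-\phi)=\sigma b$, so $\sigma\ne0$. An identity $a_1^{\mathsf T}\phi+a_2\sigma=a_0$ would give $(a_0\ \ a_1^{\mathsf T})e^{-At}b=a_2$. Differentiate in $t$. Since $(A,b)$ is controllable and $A$ is invertible, all coefficients vanish.

Let $\mathcal N$ be the span of the elements (8). It follows that $\mathcal N$ contains $(z\,(C_0\ \ 0),0)$ for every $z\in\mathbb R^{n_0+1}$. It also contains an element with duration component one.

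Let $\mathcal V(\tau)=\operatorname{range}(d\mathbf g(\tau))\,\mathbf g(\tau)^{-1}$, and choose an invertible word that maximizes $\dim\mathcal V(\tau)$. Appending a waiting time $t$ replaces $\mathcal V(\tau)$ by

$$
\mathbf g(t)\bigl[\mathcal V(\tau)+\mathbb R\,\mathbf g(t)^{-1}\mathbf g'(t)\bigr]\mathbf g(t)^{-1}.
$$

By maximality, $\mathcal V(\tau)\supset\mathcal N$. Appending any invertible word $\tau'$ gives another maximizer, whose subspace is $\mathbf g(\tau')\mathcal V(\tau)\mathbf g(\tau')^{-1}$. Therefore $\mathcal V(\tau)\supset\mathbf g(\tau')^{-1}\mathcal N\mathbf g(\tau')$.

In particular, $\mathcal V(\tau)$ contains all $(z\,(C_0M(\tau')\ \ 0),0)$. The rows $C_0M(\tau')$ span $\mathbb R^{1\times n_0}$, by observability and $M(t/i)^i\to e^{A_0t}$. Hence $\mathcal V(\tau)$ is the whole Lie algebra. ∎

### A.2. An antiperiodic solution

**Lemma 4.** There are an even integer $N\ge2$ and a word $\tau$ with the following properties, for resets with coefficient $\bar\gamma=\gamma^N$.

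- **(a)** The monodromy matrix $E_{\bar\gamma}e^{A\tau_L}\cdots E_{\bar\gamma}e^{A\tau_1}$ has the simple eigenvalue $-1$. Its other eigenvalues have modulus less than one.
- **(b)** This eigenvalue has a nonzero derivative under uniform scaling of $\tau$.
- **(c)** For the corresponding antiperiodic solution, there are positive odd multiples $\nu_\pm$ of $\pi/|\tau|$ with $\pm\operatorname{Re}W(j\nu_\pm)>0$ and $\hat w(\nu_\pm)\ne0$. Here $\hat w$ is taken over one word.
- **(d)** Arbitrarily close to the doubled word $(\tau,\tau)$ and this solution, there are words with a periodic solution for which $\hat w(0)$, taken over a period, has either prescribed sign.

**Proof.** We first take $\bar\gamma=0$, so that the eigenvalues of the monodromy matrix are zero and those of $M(\tau)$. Let $\mathcal S^\circ$ be the set of matrices of regular words. It is nonempty and open, and it is closed under multiplication by invertible elements of $\mathcal S$.

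*Step 1: spectral radius one.* The set $\mathcal S^\circ$ contains a closed Frobenius ball of some radius $r>0$. For invertible $M'\in\mathcal S$, some $M$ in this ball has $|\operatorname{tr}(MM')|\ge r\|M'\|_F$. Since $\mathcal S$ is unbounded and invertible words are dense, some $M_1\in\mathcal S^\circ$ has spectral radius greater than one.

The spectral radius $r(t)$ of $M(t)M_1$ is continuous, exceeds one at $t=0$, and tends to zero. Choose $t$ with $M(t)$ invertible and $r(t)$ so close to one that $M_1/r(t)\in\mathcal S^\circ$. Then $M_2=M(t)M_1/r(t)$ lies in $\mathcal S^\circ$ and has spectral radius one. By openness, we may assume that its eigenvalues on the unit circle are one simple real eigenvalue or one simple conjugate pair.

*Step 2: property (a).* If that eigenvalue is $-1$, we are done. If it is a conjugate pair, perturb its argument so that a power of $M_2$ has $-1$ as a semisimple double eigenvalue. Then perturb this power to move one copy into the unit disc.

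If the eigenvalue is $+1$, then $M_2^i\to xy^{\mathsf T}$ with $y^{\mathsf T}x=1$. We claim that $y^{\mathsf T}M'x<0$ for some $M'\in\mathcal S$. Otherwise, the closed convex cone $\mathcal K$ generated by $\mathcal Sx$ is invariant and lies in a half-space. It has interior because $\mathcal S$ does. It is pointed because $\mathcal K\cap-\mathcal K$ is a proper subspace invariant under an open set of matrices. The loop would then be monotone. (For this type of cone alternative in bilinear systems, see do Rocio et al., 2006.)

We may take $M'$ invertible. The matrix $M'M_2^i$ has a simple eigenvalue $\lambda_i\to y^{\mathsf T}M'x<0$, and its other eigenvalues tend to zero. For large $i$ we have $|\lambda_i|^{-1/i}M_2\in\mathcal S^\circ$. Hence $M'M_2^i/|\lambda_i|$ belongs to $\mathcal S^\circ$ and satisfies (a).

*Step 3: property (c).* Let $\tau$ be a regular word satisfying (a), with eigenvector $x_0$. Choose a nearby word $\tau'$ with the same matrix and duration, but with $\ell(\tau')x_0\ne\ell(\tau)x_0$. The difference $Z(\nu)$ of the two functions $\hat w$, both started at $(0,x_0)$, is entire, and $Z(0)\neq0$.

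The word consisting of $\tau'$ followed by $2i$ copies of $\tau$ is regular and satisfies (a). Let $\nu=\pi n/((2i+1)|\tau|)$, where $n$ is odd and not divisible by $2i+1$. Then

$$
\sum_{l=0}^{2i}\bigl(-e^{-j\nu|\tau|}\bigr)^l=0,
$$

so the new word has $\hat w(\nu)=Z(\nu)$. For large $i$, these frequencies meet any given open interval in $(0,\infty)$. Choose two intervals on which $Z\ne0$ and $\pm\operatorname{Re}W>0$. This gives (c), and we rename the new word $\tau$.

*Step 4: property (b).* By regularity, the words near $\tau$ with eigenvalue $-1$ form a smooth hypersurface. Suppose that the derivative under scaling vanished on a neighborhood of $\tau$ in this hypersurface. The radial vector field would then be tangent to it, so $\det(I+M(s\tau))=0$ for $s$ near one. By analyticity this would hold for all $s>0$, contradicting $M(s\tau)\to0$. A small move within the hypersurface therefore gives (b), and it preserves regularity, (a) and (c).

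*Step 5: property (d), and $\bar\gamma\ne0$.* Describe a word near $(\tau,\tau)$ by its duration and its relative reset times. By (a), (b) and the implicit function theorem, there is a locally unique duration for which the monodromy matrix has eigenvalue one. This duration, the normalized periodic solution and its $\hat w(0)$ are analytic in the relative times and in $\bar\gamma$ near zero.

For $\bar\gamma=0$, regularity gives a smooth curve $\tau(s)$ with $M(\tau(s))=M(\tau)$ and $\ell(\tau(s))x_0=\ell(\tau)x_0+s$. The word $(\tau(s),\tau)$ has a periodic solution with $\hat w(0)=s$. Thus $\hat w(0)$ has a nonzero gradient in the relative times.

For small $\bar\gamma$, use (b) to rescale $\tau$ so that the eigenvalue remains $-1$. Properties (a)–(c) and the nonzero gradient persist. At the doubled word, $\hat w(0)=0$ by antiperiodicity, so (d) follows. Finally, $\gamma^N$ is small for large even $N$. ∎

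### A.3. Nonnegative weights with a prescribed effect

The gains will be built from a Riesz product (Zygmund, 1959, Chapter V). For $z$ on the torus $|z_1|=\dots=|z_K|=1$ and $\mathbf m\in\mathbb Z^K$, write $z^{\mathbf m}=\prod_l z_l^{m_l}$.

**Lemma 5.** Let $\kappa_l,Y_l\in\mathbb C$, $l=1,\dots,K$, have modulus at most $B$. Suppose that $S=\sum_l\overline{Y_l}\kappa_l$ is real and $S\ge K/B$. For $0<r\le1/(2B)$, the trigonometric polynomial

$$
\Lambda(z)=\frac1{2\pi r^2S}\int_0^{2\pi}\prod_{l=1}^K\Bigl(1+2r\operatorname{Re}\bigl(e^{j\phi}Y_lz_l\bigr)\Bigr)\,d\phi
$$

is nonnegative. Every coefficient of $\Lambda(z)\sum_l\kappa_lz_l-\sum_lY_lz_l$ has modulus at most

$$
B^6r^2+\frac{B^2}{r^2K}. \tag{9}
$$

**Proof.** Each factor is nonnegative. The polynomial $r^2S\Lambda$ contains only monomials with $\sum m_l=0$, and their coefficients have modulus at most $(rB)^{\|\mathbf m\|_1}$. The coefficient of $z_l$ in $\Lambda\sum_i\kappa_iz_i$ is

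$$
\frac{\kappa_l+r^2Y_l\sum_{i\ne l}\overline{Y_i}\kappa_i}{r^2S}=Y_l+\frac{\kappa_l(1-r^2|Y_l|^2)}{r^2S},
$$

which differs from $Y_l$ by at most $B^2/(r^2K)$.

Every other monomial has $\sum m_l=1$ and $d:=\|\mathbf m\|_1\ge3$. Subtracting a unit vector from $\mathbf m$ lowers this norm to $d-1$ for at most $d$ indices, and raises it to $d+1$ for the others. Since $rB\le1/2$, we have $d(rB)^{d-1}\le3(rB)^2$. The coefficient is therefore at most

$$
\frac{B}{r^2S}\bigl(K(rB)^4+3(rB)^2\bigr)\le B^6r^2+\frac{3B^4}{K},
$$

which is bounded by (9). ∎

### A.4. Triggering signals without phase shift

Consider a $T$-periodic solution with an even number of resets per period, none at $t=0$. Put $\theta=2\pi t/T$ and $\nu_n=2\pi n/T$. The periodic response of $C_\star$ to $u_1$ is

$$
v(\theta)=\sum_{n\in\mathbb Z}v_ne^{jn\theta},\qquad v_n=\frac{W(j\nu_n)\hat w(\nu_n)}{T}. \tag{10}
$$

It is Lipschitz, because $W$ has relative degree at least two.

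Let $I_1<I_2<\cdots$ be disjoint closed intervals in $(0,2\pi)$, centered at the reset angles. Call a Lipschitz function $e$ on $[0,2\pi]$ *admissible* if:

- $(-1)^ie'$ has a positive essential infimum on $I_i$;
- $(-1)^ie>0$ on the closed gap following $I_i$, and $e>0$ on the closed gap preceding $I_1$.

The admissible functions form a convex cone that is open in the Lipschitz norm. Each has exactly one zero in each $I_i$ and no other zeros.

**Lemma 6.** For resets with coefficient $\gamma$, there are a periodic solution and intervals $I_i$ with the following properties.

1. The monodromy matrix has the simple eigenvalue one. This eigenvalue has a nonzero derivative in $T$ when the reset angles are held fixed.
2. For every assignment $\varsigma$ of signs $\pm1$ to the reset angles, there are gains $g_n=g_{-n}>0$ such that $\sum g_nv_ne^{jn\theta}$ is admissible and has the signs $\varsigma$ at the reset angles. Moreover, $g_0=1$ and $g_n=1$ for all large $n$.

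**Proof.** We choose parameters in the order $\delta,\alpha,r,q,\vartheta,\eta$.

*Step 1: bursts.* A *block* consists of four copies of the word in Lemma 4. Its jumps $J_1,\dots,J_{4L}$ satisfy $J_{l+L}=-J_l$ and are not all zero. Put $d_l=1$ for $l\le2L$ and $d_l=\sqrt2$ for $l>2L$.

We will replace the reset at angle $\vartheta_l$, which has coefficient $\gamma^N$, by $N$ resets with coefficient $\gamma$ at the angles

$$
\vartheta_l+\eta\,i\,d_l,\qquad i=0,\dots,N-1 .
$$

At $\eta=0$ their jumps are $J_{l,i}=J_l\gamma^i(1-\gamma)/(1-\gamma^N)$, with $0^0=1$. Collect these in $\mathbf J\in\mathbb R^{4LN}$, and put

$$
\kappa_l(\xi)=\sum_iJ_{l,i}e^{-j\xi id_l}.
$$

Summing the geometric series shows that $|\kappa_l|$ is bounded away from zero whenever $J_l\ne0$.

*Step 2: local profiles.* Let $\mathcal H$ be the real vector space of functions

$$
h(y)=\operatorname{Re}\int_0^\infty\hat h(\xi)e^{j\xi y}\,d\xi,\qquad \hat h\in C_c^\infty\bigl((0,\infty);\mathbb C\bigr).
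$$

These are Schwartz functions. By cutting off Fourier transforms, they approximate every real function in $C_c^\infty(\mathbb R)$ in the norm $\|h\|_{C^1}=\max(\|h\|_\infty,\|h'\|_\infty)$. In particular, they can take arbitrary values at finitely many points.

For $\mathbf h\in\mathcal H^{4L}$, define

$$
\operatorname{ev}\mathbf h=\bigl(h_l(id_l)\bigr)_{l,i},\qquad \mathcal C\mathbf h=\sum_l\overline{\kappa_l}\,\hat h_l .
$$

We claim that $\operatorname{ev}(\ker\mathcal C)=\mathbf J^\perp$. One inclusion follows from $\langle\mathbf J,\operatorname{ev}\mathbf h\rangle=\operatorname{Re}\int\mathcal C\mathbf h$.

For the other, let $\mathbf a$ be orthogonal to $\operatorname{ev}(\ker\mathcal C)$, and put $a_l(\xi)=\sum_ia_{l,i}e^{-j\xi id_l}$. Test with $\hat h_l=\overline{\kappa_{l'}}f$ and $\hat h_{l'}=-\overline{\kappa_l}f$, for arbitrary $f\in C_c^\infty((0,\infty);\mathbb C)$ and all other components zero. This gives $a_l\kappa_{l'}=a_{l'}\kappa_l$. Hence $a_l=\sigma\kappa_l$ for a single continuous function $\sigma$. Both halves of the block contain a nonzero jump, so $\sigma$ has the periods $2\pi$ and $2\pi/\sqrt2$. It is therefore constant, and $\mathbf a$ is a multiple of $\mathbf J$. This proves the claim.

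Consequently, $\operatorname{ev}$ has a linear right inverse $\mathcal E$ that maps $\mathbf J^\perp$ into $\ker\mathcal C$.

Next choose $h_l^0\in\mathcal H$, depending only on $d_l$, such that $1+h_l^0$ has exactly the zeros $0,d_l,\dots,(N-1)d_l$, all simple. To do so, approximate a compactly supported function with this property, which exists because $N$ is even, and then correct its $N$ values. The jumps cancel in pairs within each half of the block, so $\mathcal C\mathbf h^0=0$.

Fix disjoint intervals centered at these zeros, and $\delta_0>0$, such that $|(h_l^0)'|\ge\delta_0$ on the intervals and $|1+h_l^0|\ge\delta_0$ off them. Their images under $y\mapsto\vartheta_l+\eta y$ will be the intervals $I_i$.

*Step 3: the target signal.* With $\nu_\pm$ and $\hat w$ from Lemma 4(c), put

$$
\Xi_\pm(t)=\operatorname{Re}\bigl(W(j\nu_\pm)\hat w(\nu_\pm)e^{j\nu_\pm t}\bigr).
$$

Let $\mathbf s_\pm\in\mathbb R^{4LN}$ list the values of $\Xi_\pm$ at the resets of a block, for $\eta=0$. Then

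$$
\langle\mathbf J,\mathbf s_\pm\rangle=4|\hat w(\nu_\pm)|^2\operatorname{Re}W(j\nu_\pm),
$$

and these two numbers have opposite signs.

Let one period consist of $q$ blocks, with $K=4Lq$ bursts. Split the sign assignment into blocks $\varsigma^{(1)},\dots,\varsigma^{(q)}$. Choose one of the two sinusoids, denoted by $\Xi$ with value vector $\mathbf s$, and $\mu\ge0$ such that

$$
\sum_{a=1}^q\langle\mathbf J,\varsigma^{(a)}-\mu\mathbf s\rangle=0 .
$$

The number $\mu$ is bounded independently of $q$ and $\varsigma$. In block $a$, use the profiles $\mathbf h^0+\delta\,\mathcal E(\varsigma^{(a)}-\mu\mathbf s)$. By linearity, the resulting $K$ profiles satisfy

$$
\sum_{l=1}^K\overline{\kappa_l}\,\hat h_l=0 . \tag{11}
$$

For $h\in\mathcal H$, Poisson summation gives

$$
h^\eta(\theta):=\sum_{i\in\mathbb Z}h\Bigl(\frac{\theta+2\pi i}{\eta}\Bigr)=\eta\operatorname{Re}\sum_{n\ge1}\hat h(n\eta)e^{jn\theta}. \tag{12}
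$$

Use the norm $\|f\|_\eta=\max(\|f\|_\infty,\eta\|f'\|_\infty)$. For finitely many $f_a\in\mathcal H$ and fixed distinct points $\theta_a$ of the circle, rapid decay gives

$$
\limsup_{\eta\to0}\Bigl\|\sum_af_a^\eta(\cdot-\theta_a)\Bigr\|_\eta\le\max_a\|f_a\|_{C^1}. \tag{13}
$$

Regard $\Xi$ as a function of $\theta$, using the unperturbed period. The target is

$$
e^*(\theta)=1+\delta\mu\,\Xi(\theta)+\sum_{l=1}^Kh_l^\eta(\theta-\vartheta_l).
$$

For the unperturbed burst angles, its values at the reset angles tend to $\delta\varsigma$ as $\eta\to0$. By (13), its terms proportional to $\delta$ have limiting norm at most $C\delta$, with $C$ independent of $q$ and $\varsigma$. Fix $\delta>0$ with $(C+1)\delta\le\delta_0/2$.

Now let $\vartheta$ be close enough to the unperturbed angles, and then let $\eta$ be small. Every $e$ with

$$
\|e-e^*\|_\eta\le\delta/2 \tag{14}
$$

is then admissible and has the signs $\varsigma$. It remains to achieve (14) with positive gains.

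*Step 4: the weights.* The $\hat h_l$ are bounded and supported in a fixed compact set, uniformly in $q$ and $\varsigma$. Let $\chi\in C_c^\infty(0,\infty)$ be nonnegative and equal to one on that set. Put

$$
w_\infty=\lim_{\nu\to\infty}\frac{W(j\nu)}{|W(j\nu)|},\qquad Y_l=\kappa_l+\frac{\hat h_l}{\alpha w_\infty},\qquad \alpha>0 .
$$

By (11), $\sum\overline{Y_l}\kappa_l=\sum|\kappa_l|^2$, which is at least a positive constant times $K$. Lemma 5 thus applies at each $\xi$, with $B$ depending on $\alpha$ but not on $q$, $\varsigma$ or $\xi$. It gives $\Lambda(\xi,z)\ge0$, smooth in $\xi$, with

$$
\alpha w_\infty\chi\,\Lambda\sum_l\kappa_lz_l=\sum_l\hat h_lz_l+\sum_{\mathbf m}\hat f_{\mathbf m}z^{\mathbf m}. \tag{15}
$$

The last sum is finite, $f_{\mathbf m}\in\mathcal H$, and

$$
|\hat f_{\mathbf m}|\le\alpha\chi\Bigl(\max_l\|\kappa_l\|_\infty+B^6r^2+\frac{B^2}{r^2K}\Bigr).
$$

Choose $\alpha$ small, then $r$ small, and then $q$ large, so that $\|f_{\mathbf m}\|_{C^1}\le\delta/8$ for all $\mathbf m$ and $\varsigma$. From now on there are only finitely many $\varsigma$.

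*Step 5: the periodic solution.* Place the time origin between two resets. By Lemma 4(a,b) and the implicit function theorem, all nearby burst angles $\vartheta$ and all small $\eta\ge0$ determine a period $T$ and a periodic solution. These depend continuously on $(\vartheta,\eta)$ and satisfy claim 1.

By Lemma 4(d) and $W(0)\ne0$, there are angles $\vartheta$ arbitrarily close to the unperturbed ones for which $v_0>0$ at $\eta=0$. This is an open condition. We may therefore also require $\vartheta_1,\dots,\vartheta_K,\pi$ to be linearly independent over $\mathbb Q$. The points $\mathbf m\cdot\vartheta$ are then distinct modulo $2\pi$.

Put $z_l(n)=e^{-jn\vartheta_l}$. Let $\epsilon_J$ be the sum of the absolute differences between the actual jumps and the $J_{l,i}$. Then, for all $n$,

$$
\Bigl|\hat w(\nu_n)-\sum_l\kappa_l(n\eta)z_l(n)\Bigr|\le\epsilon_J .
$$

For $n\ge1$, define

$$
\lambda_n=\frac{T\eta\,\alpha\,\chi(n\eta)\,\Lambda(n\eta,z(n))}{2|W(j\nu_n)|}\ge0,
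$$

with $\lambda_n=0$ where $\chi(n\eta)=0$. Only $O(1/\eta)$ of these are nonzero. On their indices, $n\eta$ is bounded and $W(j\nu_n)/|W(j\nu_n)|\to w_\infty$ uniformly as $\eta\to0$. Equations (10), (12) and (15) give

$$
2\operatorname{Re}\sum_{n\ge1}\lambda_nv_ne^{jn\theta}
=\sum_lh_l^\eta(\theta-\vartheta_l)+\sum_{\mathbf m}f_{\mathbf m}^\eta(\theta-\mathbf m\cdot\vartheta)+O(\epsilon_J)+o(1)
$$

in the norm $\|\cdot\|_\eta$. The constant in $O(\epsilon_J)$ does not depend on $\vartheta$ or $\eta$. By (13), the sum over $\mathbf m$ has limiting norm at most $\delta/8$.

For the unperturbed solution, $\Xi$ is a positive multiple of one harmonic of $v$. Adding a fixed nonnegative constant to the corresponding $\lambda_n$ thus supplies the term $\delta\mu\Xi$. The resulting error tends to zero with the perturbation, as does $\epsilon_J$. We can therefore fix $\vartheta$ as above such that, for all small $\eta$,

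$$
\Bigl\|1+2\operatorname{Re}\sum_{n\geq1}\lambda_nv_ne^{jn\theta}-e^*\Bigr\|_\eta\le\delta/4 .
$$

*Step 6: the gains.* Let $n_1=\lceil1/\eta\rceil$. Put $g_0=1$ and

$$
g_n=v_0\lambda_{|n|}+\min(1,|n|/n_1)\qquad(n\ne0).
$$

With the Fejér mean $Fv=\sum(1-|n|/n_1)_+v_ne^{jn\theta}$, we get

$$
\frac1{v_0}\sum_ng_nv_ne^{jn\theta}=1+2\operatorname{Re}\sum_{n\ge1}\lambda_nv_ne^{jn\theta}+\frac{v-Fv}{v_0}.
$$

As $\eta\to0$ with $\vartheta$ fixed, $v_0$ stays away from zero and $v$ is uniformly Lipschitz. Hence $v-Fv$ tends to zero uniformly and has a bounded derivative. The last term therefore tends to zero in $\|\cdot\|_\eta$, and (14) holds for small $\eta$. ∎

### A.5. Realization of the gains

**Lemma 7.** Fix $v$, $T$ and one sequence $g_n$ from Lemma 6. There is a constant $c'$ with the following property. For each $\varepsilon\in(0,1)$, the signal $\sum g_nv_ne^{jn\theta}$ is a limit, in the Lipschitz norm, of periodic responses to $v$ of filters $\Delta$ of order at most $c'/\varepsilon$. These filters satisfy (6) and $\Delta(0)=\Delta(\infty)=1$, and have no imaginary zeros.

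**Proof.** Write $\varpi(\omega)=\min(\omega,1/\omega)^k$. For each of the finitely many $\nu=\nu_n>0$ with $g_n\ne1$, use sections

$$
1+a\,\frac{2\zeta s}{s^2+2\zeta s+\nu^2}\left(\frac{2\nu s}{(s+\nu)^2}\right)^k,\qquad |a|\le\tfrac12,\quad\zeta>0 .
$$

Each has order at most $2k+2$. Both fractions have modulus at most one on the imaginary axis and equal one at $s=j\nu$. The phase of a section is therefore bounded in modulus by

$$
C|a|\,\varpi(\omega)\left|\frac{2\zeta j\omega}{\nu^2-\omega^2+2\zeta j\omega}\right|,
$$

where $C$ depends only on $k$ and the finitely many $\nu$. As $\zeta\to0$, the last factor tends to zero uniformly for $\omega>0$ outside any neighborhood of $\nu$.

At each $\nu_n$, use $i_0$ sections with $1+a=g_n^{1/i_0}$. Some $i_0=O(1/\varepsilon)$ ensures $|a|\le1/2$ and $C|a|\le\varepsilon/2$.

Multiply the sections one at a time. Let $\Phi$ be the phase of the current product divided by $\varpi$. We maintain

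$$
\sup_{\omega>0}|\Phi|<\varepsilon,\qquad |\Phi(\nu_n)|<\varepsilon/2\quad\text{whenever }g_n\neq1 .
$$

To add a section at $\nu$, take a neighborhood of $\nu$ on which $\sup|\Phi|<\varepsilon/2$. There the new section changes $\Phi$ by at most $\varepsilon/2$, and at $\nu$ itself it does not change $\Phi$. Outside this neighborhood, and at the other $\nu_n$, the change tends to zero uniformly with $\zeta$. Every sufficiently small $\zeta$ thus preserves both inequalities.

Let $\zeta_\Sigma$ be the sum of all widths $\zeta$, which can be made arbitrarily small. For fixed $\varepsilon$, the product satisfies

$$
\Delta(j\nu_n)=g_n+O(\zeta_\Sigma/|n|)\qquad(n\ne0).
$$

The error in the response therefore has Lipschitz norm $O(\zeta_\Sigma\sum|v_n|)$, and this sum is finite by (10). ∎

### A.6. Closing the loop

Fix the periodic solution of Lemma 6. It does not depend on $\varepsilon$. For every $\varsigma$, Lemma 7 gives a filter $\Delta_\varsigma$ such that the periodic response of $\Delta_\varsigma C_\star$ to $u_1$ is admissible and has the signs $\varsigma$.

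Now change $T$ slightly, keeping the reset angles fixed. By claim 1 of Lemma 6, we obtain a nearby solution with $X(t+T)=\rho X(t)$ and $\rho>1$.

Each stable filter $\Delta_\varsigma C_\star$ has a unique state response with the same multiplier $\rho$. Denote its output by $e_\varsigma$. As a function of $\theta\in[0,2\pi]$, this output is continuous and piecewise smooth, with fixed breakpoints. It depends continuously on $T$ in the Lipschitz norm. For a small change of $T$, every $e_\varsigma$ is therefore still admissible with the signs $\varsigma$.

The vectors of values of the $e_\varsigma$ at the reset angles meet every open orthant. No linear functional is positive on all of them, so their convex hull contains zero. Let $c_\varsigma$ be corresponding convex weights, and put

$$
\Delta=\sum_\varsigma c_\varsigma\Delta_\varsigma,\qquad e_r=\sum_\varsigma c_\varsigma e_\varsigma .
$$

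Then $e_r$ is a response of $\Delta C_\star$ to $u_1$, and $e_r(t+T)=\rho e_r(t)$. It is admissible and vanishes at all prescribed reset instants. These are therefore its only zeros, and they are transversal sign changes. The prescribed resets are exactly those triggered by (1), which proves claim 3 of the theorem.

The number of sign assignments does not depend on $\varepsilon$, so $\Delta$ has order at most $c/\varepsilon$. At each frequency, (6) describes a convex sector in the open right half-plane, so $\Delta$ satisfies (6). Finally, $\Delta$ is stable, $\Delta(\infty)=1$, and its real part is positive on the imaginary axis. By the minimum principle it has no zeros in the closed right half-plane. This proves Theorem 2. ∎

## Appendix B. Practical Stability Check

Under Assumption 1, the results of Section 3.1 can be used as follows.

- Compute $Q$ and $P$ from the base linear loop.
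- Read the harmonic level (3) from $|H_3|$. If it is below (5), the loop is exponentially stable.
- Otherwise, choose a nominal filter $C_\star$ that satisfies (4), and compute $m_\beta$. Biproper filters always need this step, because their harmonic level is one.
- If $\Delta=C_s/C_\star$ is stable and proper, compare $\operatorname{ph}(\Delta)$ with the bound in Theorem 1.
- If that bound fails, check (4) for $C_s$ itself, using its gain as well as its phase.
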